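# A dying hub echo can reveal its signal in a single spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubs can sustain a synchronous signal on a weak feed-forward chain by echoing it. This echo has been regarded as unspecific: it reports that a signal is present, but not which one. Here we ask what the echo retains while it dies. We study large sparse random networks of probabilistic threshold units with inhibition and refractoriness, and without background spikes. Suppose that activity dies out, that a spike needs at least $\theta_*\ge2$ inputs, and that the mean excitatory degree is below $\theta_*^2$. We prove that the overlap between the hub responses to two routes then vanishes doubly exponentially in time, even if the responses were almost identical during transmission. Given the wiring, one spike of the last hub volley reveals the route with probability tending to one as the network grows. If only the hubs and the signal-carrying group may fire and the threshold $\theta$ is large, the same holds up to $(e-o(1))\theta^2$ excitatory hub inputs per hub. The constant $e$ is optimal.

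---

Highly connected neurons, or hubs, help to synchronize the developing hippocampus [1], and some hippocampal cells take part in a large share of all population bursts [2]. Jahnke, Memmesheimer and Timme [3] proposed a function for such cells. A synchronous pulse travelling along a chain of neuron groups [4] evokes an echo in the hubs, and the echo supplies the excitation that the chain alone lacks. The same hubs serve every chain. In this picture the chain holds the identity of the signal, while the hubs only register that there is one. The analysis in [3] follows the *number* of active hubs, however, and leaves open what can be learned from *which* hubs are active.

In this Letter, we answer this question for the end of the echo, after the signal has left the chain. Since the dynamics is noisy, one might expect any trace of the route to fade. We show that below a critical connectivity the surviving hub spikes instead become fully specific to the route. This holds even for two routes that merged many steps earlier. Complete proofs are given in the Supplemental Material below.

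Consider the probabilistic threshold units of [3] on a fixed random wiring. The $N$ neurons form finitely many populations, each a fixed fraction of the network: $N_{\rm h}$ hubs, groups of $N_{\rm g}$ neurons, and a remainder. Each excitatory connection $j\to i$ is present independently, with probability $p_{\rm h}$ if $i$ is a hub and $p\in(0,p_{\rm h})$ otherwise. Inhibitory connections are drawn independently in the same way. We keep $Np$ and $Np_{\rm h}$ fixed as $N\to\infty$.

Two chains $G^r_0,\dots,G^r_m$ ($r=1,2$) are embedded, each made of distinct groups. Their first groups differ, but later groups may be shared. Excitatory connections have strength $1$, except those from a group to its successor, which have strength $\kappa\ge1$. The threshold is an integer $\theta>\kappa$.

A neuron that spikes at time $t$ is silent at $t+1$. Any other neuron, on receiving excitation $I_+$ and $I_-$ inhibitory pulses from the volley at time $t$, spikes at $t+1$ with probability
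$$p^0(I_-)\,\mathbf 1\{I_+\ge\theta\}.\tag{1}$$
Here $p^0$ is nonincreasing and $q=p^0(0)>0$. Stimulus $r$ acts at $t=0$. It makes each neuron of $G_0^r$ spike with probability $g_0>0$ and each hub with probability $h_0<1$.

We treat two versions of the dynamics. In the *full network* every neuron obeys (1). In the *reduced network*, which underlies the iterated map of [3], only the hubs and, for $t\le m$, the group $G^r_t$ may spike at time $t$. Call a population *free* if it may spike at all times. Let $K$ be the mean number of excitatory inputs that a free neuron has from free neurons, and let $\theta_*$ be the least number of them that can trigger a spike. Thus
$$\text{full: } K=p_{\rm h}N_{\rm h}+p(N-N_{\rm h}),\ \ \theta_*=\lceil\theta/\kappa\rceil;\qquad \text{reduced: } K=p_{\rm h}N_{\rm h},\ \ \theta_*=\theta .$$

For large $N$, the inputs of a neuron, their inputs, and so on, form a multitype Poisson branching tree $\mathcal T$. Write $P_c$ and $E_c$ for its law and expectation when the root belongs to population $c$, with $c=\rm h$ for hubs. Let $Z^r_t(\mathcal T)$ be the probability that the root spikes at time $t$ after stimulus $r$. This is the trial-averaged response of one neuron, and its population mean is $a^r_{c,t}=E_cZ^r_t$. We say that *activity dies out* if $a^r_{c,t}\to0$ for all $c$ and $r$.

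With the normalized responses $W^r_t=Z^r_t/a^r_{c,t}$, the overlap of the two echoes is
$$B_t=E_{\rm h}\sqrt{W^1_tW^2_t}.\tag{2}$$
It equals $1$ if the identity of a spiking hub says nothing about the route, and $0$ if the two routes use disjoint sets of hubs.

**Theorem 1.** *In the full or the reduced network, suppose that activity dies out and that $K<\theta_*^2$.*

*(i) There are $C,\beta>0$ such that $B_t\le C\exp(-\beta\theta_*^{\,t})$ for all $t\ge1$.*

*(ii) In the network of $N$ neurons, let $T$ be the last time at which a hub spikes, and choose a hub $i$ uniformly among those that spike at $T$. There is a rule, using only the wiring, $i$ and $T$, that names the applied stimulus with probability tending to $1$ as $N\to\infty$.*

For the connectivity used in [3], $p_{\rm h}N_{\rm h}=108$, the degree condition for the reduced network reads $\theta\ge11$. In that network we can also locate the end of the specific regime.

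**Theorem 2.** *Consider the reduced network, and suppose that activity dies out.*

*(i) For each $\varepsilon>0$ there is a $\theta_0(\varepsilon)$ such that both conclusions of Theorem 1 hold whenever $\theta\ge\theta_0$ and $K\le(e-\varepsilon)\theta^2$.*

*(ii) Suppose that there is no inhibition ($p^0\equiv q<1$), that $a^r_{{\rm h},m+1}\ge q/e$ for $r=1,2$, and that $K\ge e\theta^2/(1-q)^4$. Then $B_t\to1$.*

Both behaviours occur in networks whose hubs are indispensable and, during transmission, as unspecific as [3] describes. Fix $m\ge1$, take two disjoint chains, and set
$$p^0\equiv g_0=q<1,\quad h_0=\frac q{1+q},\quad \kappa=4,\quad p=\frac{p_{\rm h}}2,$$
$$N=(m+3)N_{\rm h},\quad p_{\rm h}N_{\rm h}h_0=0.8\,\theta,\quad p_{\rm h}N_{\rm g}q=0.4\,\theta .\tag{3}$$

**Proposition 3.** *In (3), either keep $q$ fixed, or choose it so that $p_{\rm h}N_{\rm h}=\rho\theta^2$ with $\rho>0$ fixed. For large $\theta$ the following holds in both networks. A fraction $q(1-o(1))$ of each group of the stimulated chain spikes on time, whereas without hubs the fraction is $o(q)$ after one step. Activity dies out, and $1-B_t$ is exponentially small in $\theta$ for all $t\le m+1$.*

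*For fixed $q$, Theorem 1 applies to both networks. For fixed $\rho$, the reduced network has $B_t\to0$ if $\rho<e$ and $B_t\to1$ if $\rho>e$.*

To see why a dying echo sharpens, consider one step of the reduced network at a time $t\ge m+1$. A hub then receives a Poisson number of excitatory pulses. By symmetry, their mean $\mu=Ka^r_{{\rm h},t}$ is the same for both routes. Let $Y^r(\mathcal T)$ be the probability that the pulses reach threshold, and put $\varphi=E_{\rm h}Y^r$. For $\mu<\theta$,
$$E_{\rm h}\Big(\frac{Y^1-Y^2}{\varphi}\Big)^2\ \ge\ \frac{(\theta-\mu)^2}{K}\,D,\qquad D=E_{\rm h}(W^1_t-W^2_t)^2 .\tag{4}$$

Indeed, let $S$ be the sum of $W_t^1-W_t^2$ over the excitatory hub inputs of the root. The Mecke formula, stated in S1, gives $ES^2=KD$ and $E[S(Y^1-Y^2)]=\mu\Pr(n=\theta-1)D$, where $n$ is Poisson with mean $\mu$. Moreover $\mu\Pr(n=\theta-1)=E[n-\mu;\,n\ge\theta]\ge(\theta-\mu)\varphi$. The Cauchy–Schwarz inequality now yields (4).

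A hub that still reaches threshold has an excess of at least $\theta-\mu$ active inputs, each slightly biased towards the current route. These biases add coherently, while the fluctuations among its roughly $K$ hub inputs add only in quadrature. As the echo fades, the gain factor in (4) rises to $\theta^2/K$.

The proof of Theorem 1 extends this picture over many steps. Conditioning on a late spike plants a tree of ancestors in the input tree of the hub. For $K<\theta_*^2$, this planted tree stands out from the random wiring. Some of its branches can be active only after the stimulus that was applied. They are at worst exponentially rare in $t$, whereas the errors caused by inhibition and refractoriness are doubly exponentially small. The imprint of the route therefore cannot be cancelled, however faint it was at first.

In summary, hubs may amplify all signals alike and still reveal which signal they have amplified. If the mean degree is below the square of the number of inputs that a spike requires, a dying echo retains the route down to its last volley. Above a connectivity of the same order, the route can be forgotten. The information in the whole network state can only decrease with time. What grows is the information in a single spike.

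Earlier studies sought the identity of a stimulus in the neurons that lead a network burst [5], in the full state of a cascade [6], or in selected reporter nodes of a threshold network [7]. We know of no earlier result on the specificity of the last spikes. Several of our tools are borrowed:

- Planted $D$-ary trees in sparse graphs, and their $\log\log N$ height scale, were studied by Massoulié, Stephan and Towsley [8].
- The counting test behind $K<\theta_*^2$ is of Kesten–Stigum type [9].
- The Gaussian recursion that yields the constant $e$ is the one Deshpande and Montanari found for hidden cliques [10].
- Size-biased trees [11] and fractional moments on hierarchical structures [12] are standard.

Our contribution is the reduction of the dying, non-monotone dynamics to planted trees and the resulting theorems about routes.

Finally, the theorems are asymptotic, and we have not estimated their constants. They also use that subthreshold input never causes a spike, as assumed in the threshold description of [3]. They make no claim about the integrate-and-fire networks simulated there. Inequality (4) holds at finite activity and suggests a test for such networks: compare the route selectivity of hubs during a replay event with their selectivity in its final cycles.

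## Supplemental Material

### S1. A late spike plants a tree

Unless stated otherwise, $c,d$ are free populations and $t\ge m+2$, so that only free neurons spike at times $t-1$ and $t$. The constants $C,\beta>0$ depend on the model parameters and may change from line to line. We omit $r$ in statements that hold for each stimulus. The dynamics is realized with one independent uniform coin per neuron and time step.

Put $\Lambda=Np_{\rm h}$, and let $\lambda_{cd}>0$ be the mean number of excitatory children in $d$ of a vertex in $c$. Then $\sum_d\lambda_{cd}\le\Lambda$. The subtree at a child $j$ is $\mathcal T_j$. The *skeleton* is the part of $\mathcal T$ reached from the root through excitatory connections and free vertices.

The children of the root, with their subtrees, form a Poisson process. The Mecke formula [13] states that, for a Poisson process $\Xi$ with finite intensity $\omega$ and a function $F\ge0$,
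$$E\sum_{x_1,\dots,x_l\in\Xi\ \text{distinct}}F(x_1,\dots,x_l;\Xi)=\int E\,F\Big(x_1,\dots,x_l;\Xi+\sum_i\delta_{x_i}\Big)\,\omega^{\otimes l}(dx).$$

We also use two elementary facts.

**(a)** If $y_t\ge0$, $y_{t+1}\le Cy_t^{\theta_*}$ and $\liminf y_t=0$, then $y_t\le C\exp(-\beta\theta_*^{\,t})$. We say that a sequence with this bound *collapses*.

**(b)** For probability densities $W,W'$ and any event $F$, the Cauchy–Schwarz inequality gives $E\sqrt{WW'}\le\sqrt{E[W;F^{\rm c}]}+\sqrt{E[W';F]}$.

For every $t\ge2$,
$$P_c(Z^1_t>0=Z^2_t)>0,\tag{S1}$$
and likewise with the stimuli exchanged. To see this, let every vertex at depth less than $t$ have exactly $\theta$ inputs, all excitatory. Let the vertices at depths $1,\dots,t-1$ be hubs, and let those at depth $t$ lie in $G^1_0$. The root spikes at $t$ only if every vertex at depth $j$ spikes at $t-j$. This is possible after stimulus 1 and impossible after stimulus 2. For a hub root, the same argument covers $t=1$.

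In particular $a_{c,t}>0$. The measure $\nu_{c,t}=W_tP_c$ is the law of $\mathcal T$ given that the root spikes at $t$.

A *trigger* for $c$ is a tuple $S=(d_1,\dots,d_l)$ of free populations whose inputs together reach the threshold of a neuron in $c$, but no longer do so if any entry is deleted. Thus $\theta_*\le l\le\theta$. Define
$$\hat Z_{t+1}=q\sum_A\prod_{j\in A}Z_t(\mathcal T_j),\qquad w_S=\frac q{l!}\prod_{i=1}^l\lambda_{cd_i}a_{d_i,t},\qquad \hat a=\sum_Sw_S,$$
where $A$ runs over the sets of skeleton children whose populations form a trigger.

By the Mecke formula, $E_c\hat Z_{t+1}=\hat a$. Moreover, $\hat Z_{t+1}/\hat a$ is the density of the following law: draw $S$ with probability $w_S/\hat a$, and attach $l$ additional excitatory children to an ordinary tree, with independent subtrees of laws $\nu_{d_i,t}$.

Put $\alpha_t=\max_{c,r}a^r_{c,t}$ and $\epsilon_t=\Lambda(2\alpha_t+\alpha_{t-1})$.

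**Lemma 1.** *We have $Z_{t+1}\le\hat Z_{t+1}$ and $e^{-\epsilon_t}\hat a\le a_{c,t+1}\le\hat a$.*

*Proof.* Given the tree, the subtrees of the children evolve independently. A union bound over $A$ gives both upper bounds.

For the lower bound, consider three sets of children: the excitatory ones that spike at $t$, the excitatory ones that spike at $t-1$, and the inhibitory ones that spike at $t$. By refractoriness these sets are disjoint, so they are independent Poisson processes. With probability at least $e^{-\epsilon_t}\hat a/q$, the first is exactly a trigger and the other two are empty. The root is then silent at $t$ and spikes at $t+1$ with probability $q$. ∎

Hence $\alpha_{t+1}\le C\alpha_t^{\theta_*}$. If activity dies out, as we assume in S1–S5, then $\alpha_t$ and $\bar\epsilon_t=\sup_{s\ge t}\epsilon_s$ collapse. Lemma 1 also gives $W_{t+1}\le e^{\epsilon_t}\hat Z_{t+1}/\hat a$. So $\nu_{c,t+1}$ is within total variation distance $\epsilon_t$ of the law just described.

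Iterating $k$ times defines the *planted law* $\pi_{c,t,k}$:

- The root is planted.
- Each planted vertex at depth less than $k$ has ordinary Poisson offspring with ordinary subtrees. In addition it has planted children forming a trigger, drawn with the weights for the corresponding time.
- The planted vertices at depth $k$ carry independent subtrees of laws $\nu_{d,t}$.

Each step creates at most $\theta$ planted children per planted vertex, so
$$\|\nu_{c,t+k}-\pi_{c,t,k}\|_{\rm TV}\le(1+\theta+\dots+\theta^{k-1})\,\bar\epsilon_t\le\theta^k\bar\epsilon_t .\tag{S2}$$

### S2. The echo localizes

Put $H_t=\max_{c,r}E_c\sqrt{W^r_t}$ and $y_t=\max\{H_t,\ \max_cE_c\sqrt{W^1_tW^2_t}\}$. Both are at most $1$.

**Lemma 2.** *We have $H_{t+1}\le CH_t^{\theta_*}$ and $y_{t+1}\le Cy_t^{\theta_*}$.*

*Proof.* Since $w_S\le\hat a$, Lemma 1 gives $W_{t+1}\le C\sum_A\prod_{j\in A}W_t(\mathcal T_j)$. Apply $\sqrt{\sum x_i}\le\sum\sqrt{x_i}$ and then the Mecke formula. In the bound for $H_{t+1}$, each child in $A$ contributes a factor at most $\Lambda H_t$.

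For $\sqrt{W^1_{t+1}W^2_{t+1}}$ we obtain a sum over pairs $A,A'$. Each child in $A\cup A'$ contributes at most $\Lambda y_t$, whether it belongs to one set or to both. Every term contains between $\theta_*$ and $2\theta$ children, and there are finitely many patterns of populations and overlaps. ∎

**Lemma 3.** *If $K<\theta_*^2$, then $H_t\to0$.*

*Proof.* Let $X$ be the number of skeleton vertices at depth $k$, minus $\sum_v\sum_d\lambda_{c(v)d}$. Here $v$ runs over the skeleton at depth $k-1$, and $c(v)$ is its population. Under $P_c$, the statistic $X$ has mean zero and variance at most $\Lambda K^{k-1}$.

Under $\pi_{c,t,k}$, condition on the planted vertices and let $n_j$ be their number at depth $j$. Then $n_k\ge\theta_*^{k-j}n_j$. The variable $X-n_k$ has mean zero. Its variance is the expected number of unplanted skeleton vertices at depth $k$, which is at most
$$\sum_{j<k}n_j\Lambda K^{k-1-j}\le Cn_k\sum_{i=1}^k(K/\theta_*)^i .$$
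By Chebyshev's inequality, the test $X>\theta_*^k/2$ distinguishes the two laws with both error probabilities at most $Ck\max(1/\theta_*,K/\theta_*^2)^k$, uniformly in $t$. Use (S2) and fact (b), and let first $t\to\infty$ and then $k\to\infty$. ∎

### S3. Localization separates the routes

Let $\delta_t=\min_c\nu^1_{c,t}(Z^2_t=0)$. This is the least share, over the free populations, of spikes that would have been impossible after the other stimulus.

**Lemma 4.** *We have $\delta_t\ge\beta e^{-2\Lambda t}$.*

*Proof.* Suppose that the root has no inputs other than a trigger $A$. If all of $A$ spikes at $t$, then none of it spiked at $t-1$, and the root is not refractory. On such trees $Z^r_{t+1}=q\prod_{j\in A}Z^r_t(\mathcal T_j)$ for both $r$. One child with $Z^2_t=0$ therefore forces $Z^2_{t+1}=0$, and
$$E_c[Z^1_{t+1};Z^2_{t+1}=0]\ \ge\ e^{-2\Lambda}\delta_t\sum_Sw_S\ \ge\ e^{-2\Lambda}\delta_t\,a^1_{c,t+1}.$$
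Thus $\delta_{t+1}\ge e^{-2\Lambda}\delta_t$. By (S1), $\delta_{m+2}>0$. ∎

**Lemma 5.** *If $H_t\to0$, then $B_t$ collapses.*

*Proof.* By Lemma 2, $H_t$ collapses. Call a tree a *witness* if $Z^2_t=0$ and $W^1_t\ge1$. For every free population $d$,
$$P_d(\text{witness})\le H_t,\qquad\nu^2_{d,t}(\text{witness})=0,\qquad\nu^1_{d,t}(\text{witness})\ge\delta_t-H_t .$$
The last bound uses $E[W;W<1]\le E\sqrt W$.

Take $k=t^2$. Let $F$ be the event that some skeleton vertex at depth $k$ carries a witness. Under $\pi^1_{c,t,k}$ there are at least $2^k$ planted vertices at that depth. Under $\pi^2_{c,t,k}$ only unplanted vertices can carry a witness, and their expected number is at most $(\Lambda+\theta)^k$. Hence
$$\pi^1_{c,t,k}(F^{\rm c})\le\exp\big(-2^{t^2}(\delta_t-H_t)\big)\to0,\qquad\pi^2_{c,t,k}(F)\le(\Lambda+\theta)^{t^2}H_t\to0 .$$
The error $\theta^{t^2}\bar\epsilon_t$ in (S2) also tends to zero. Fact (b) gives $y_{t+t^2}\to0$. By Lemma 2 and fact (a), $y_t$ collapses, and $B_t\le y_t$. ∎

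Lemmas 3 and 5 prove Theorem 1(i).

### S4. The last volley in a finite network

We derive Theorem 1(ii) from the collapse of $\alpha_t$ and $B_t$. Fix the applied stimulus $r$, and write $a_t=a^r_{{\rm h},t}$ and $b_t=\max_ca^r_{c,t}$.

*The time window.* Any $\theta$ inputs from one free population form a trigger for a hub. Lemma 1 therefore gives
$$\beta b_t^\theta\le a_{t+1}\le b_{t+1}\le Cb_t^2 .$$
Let $t_1$ be the first time after $m+2$ with $a_{t_1}\le N^{-1/(2\theta)}$. For large $N$, these inequalities imply:

- $t_1$ is of order $\log\log N$;
- $a_{t_1}\ge\beta N^{-1/2}$;
- $b_t\le N^{-\beta}$ for all $t\ge t_1-1$;
- $b_{t_2}\le N^{-2}$ for some $t_2=t_1+O(1)$.

Below, $t\in[t_1,t_2]$, and $L$ denotes any factor bounded by $\exp(C(\log\log N)^2)$. Since $B_t$ collapses, $B_t\le B:=\exp(-(\log N)^\beta)$ in this window. In particular $L\sqrt B\to0$.

*Comparison with the tree.* Let $\mathcal N_t(i)$ be the union of all directed walks of length at most $t$ that end in $i$. Together with the coins of its neurons, it determines the state of $i$ at time $t$. Call $(i,t)$ *clean* if distinct walks start at distinct neurons, so that $\mathcal N_t(i)$ is a tree. For clean $(i,T)$, the decoding rule names the stimulus with the larger value of $W_T(\mathcal N_T(i))$. Otherwise it answers arbitrarily.

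We may disregard in-degrees above $\log N$, in the network and in the first $t_2$ generations of the tree, because they occur with probability smaller than any power of $1/N$. All neighbourhoods then have at most $L$ vertices. In a breadth-first exploration, the probability of finding a connection from a neuron already seen is $O(L/N)$.

Comparing binomial and Poisson probabilities vertex by vertex shows that $\mathcal N_t(i)$ equals a given tree with $1+O(L/N)$ times its limiting probability. Likewise, two neighbourhoods equal two given disjoint trees with $1+O(L/N)$ times the product of their limiting probabilities.

*All spikes in the window are clean.* The expected number of subgraphs with $v$ vertices and $v+1$ connections is at most $N^v(2v^2\Lambda/N)^{v+1}$. With high probability, therefore, no subgraph on at most $4t_2+1$ vertices has more connections than vertices. We claim that each $i$ then has at most one input neuron $j$ with $(j,t-1)$ unclean.

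Suppose there were two, $j_1\ne j_2$. For $s=1,2$, let $\Gamma_s$ be the union of two distinct walks of length at most $t-1$ from a common neuron to $j_s$. Each $\Gamma_s$ is connected and contains a cycle, directions being ignored. Add the connections $j_1\to i$ and $j_2\to i$ to $\Gamma_1\cup\Gamma_2$. The resulting connected graph has just one cycle, which must lie in both $\Gamma_1$ and $\Gamma_2$.

Now $i$ belongs to $\Gamma_1\cup\Gamma_2$, since otherwise the added connections would close a second cycle. Say $i\in\Gamma_1$. A directed path from $i$ to $j_1$, followed by $j_1\to i$, is then the unique cycle. Hence $i\in\Gamma_2$ as well. By the same argument this directed cycle also enters $i$ from $j_2$, a contradiction.

A spike needs input from at least two neurons. So an unclean spike $(i,t)$ is preceded by a clean spike $(j,t-1)$ with $j\to i$. Condition on $\mathcal N_{t-1}(j)$ and its coins. The probability that $j$ has a target $i$ with $(i,t)$ unclean is $O(L/N)$, because either $i$ lies in $\mathcal N_{t-1}(j)$ or the remaining exploration from $i$ meets a neuron already seen. Summing over $j$, an unclean spike at $t$ has probability at most $Lb_{t-1}+o(1)\to0$.

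*Counting clean spikes.* Let $M_t$ be the number of clean hub spikes at $t$, and let $M'_t$ count those on which the rule errs. The $\nu^r_{{\rm h},t}$-probability that the other stimulus has the larger or equal density is at most $B_t$. Therefore
$$EM_t=(1+o(1))N_{\rm h}a_t+O(1/N),\qquad EM'_t\le2N_{\rm h}a_tB+O(1/N).$$
Given one neighbourhood, the neighbourhood of another hub outside it meets it with probability $O(L/N)$. Splitting pairs of hubs according to whether their neighbourhoods meet gives
$$\operatorname{Var}M_t\le o\big((EM_t)^2\big)+L\,EM_t .$$

If $N_{\rm h}a_t\le B^{-1/2}$, then $M'_t=0$ with high probability. Otherwise Chebyshev's inequality gives $M_t\ge N_{\rm h}a_t/2$ with high probability, and $M'_t/M_t\to0$ in probability. The window has bounded length, so this holds for all its times at once.

The same estimates give $M_{t_1}>0$ with high probability. Since $b_{t_2}\le N^{-2}$, with high probability no neuron spikes at $t_2$, and the network stays silent afterwards. Thus $t_1\le T<t_2$, and the rule errs on a vanishing fraction of the hub spikes at $T$. ∎

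### S5. Proof of Theorem 2

In the reduced network, the ordinary skeleton is a Poisson$(K)$ branching tree, with law $P$. Down to depth $k$, the planted skeleton has the law $Q$ in which each planted vertex has $\theta$ additional planted children.

**Part (i).** It suffices to find tests on finitely many generations that distinguish $P$ from $Q$ with errors tending to zero. Then $H_t\to0$ as in Lemma 3, and S3 and S4 apply.

Lemma 3 covers $K<\theta^2$. If the claim failed, there would therefore be a sequence of parameters without such tests for which $\theta\to\infty$ and $\theta^2/K\to s\in(1/e,1]$.

Following the recursion of [10], call $\sigma$ *attainable* if some statistic $Y$ of a fixed number of generations converges in law, along this sequence, to $\xi$ under $P$ and to $\sigma+\xi$ under $Q$. Here $\xi$ is standard normal. The standardized degree of the root attains $\sigma=\sqrt s$.

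Given $Y$, take a bounded continuous $f$ with $Ef(\xi)^2=1$, and put
$$Y'=K^{-1/2}\Big(\sum_{\text{children }j}f(Y(\mathcal T_j))-K\,E_Pf(Y)\Big).$$
Under $P$, the central limit theorem for Poisson sums gives convergence to $\xi$. Under $Q$, the planted children add $\sqrt s\,Ef(\sigma+\xi)+o(1)$ in probability.

Choose $f(y)$ proportional to $\min(e^{\sigma y},M)$ with $M$ large. This attains values $\sigma'$ with $\sigma'^2$ arbitrarily close to $se^{\sigma^2}\ge es\,\sigma^2$. Since $es>1$, the attainable values are unbounded. For large $\theta$ there is thus a test with both errors at most $10^{-5}$.

Now keep $\theta\ge64$ fixed, and suppose that a test has both errors at most $\eta\le10^{-5}$. Count the children of the root that it declares planted. Under $P$ this count is Poisson. Under $Q$ an independent binomial variable is added, which raises the mean by at least $\theta/2$.

In both cases the variance $v$ is at most $(K+\theta)\eta\le4\theta^2\eta$, and the fourth central moment is at most $3v^2+v$. Comparing the count with the midpoint of the two means gives a test with both errors at most
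$$256\,(48\eta^2+4\eta/\theta^2)\le\eta/2 .$$
Iteration drives the errors to zero, a contradiction. ∎

**Part (ii).** We first show that $x_t=E_{\rm h}W_t^2$ satisfies $x_t\le\bar x:=e/(1-q)^2$ for all $t\ge m+1$. Since $Z_t\le q$, we have $x_{m+1}\le q/a_{{\rm h},m+1}\le e$.

Run the dynamics twice on the same tree, with the same stimulus and independent coins. The number $J$ of skeleton children that spike at $t$ in both runs is Poisson with mean $\gamma=Ka_{{\rm h},t}^2x_t$. With $\mu=Ka_{{\rm h},t}$ we have $\gamma\le q\mu$. The numbers that spike in only the first or only the second run are Poisson with mean $\mu-\gamma$, and the three counts are independent.

Let $F(j)=\Pr(\text{Poisson}(\mu-\gamma)\ge\theta-j)$. Then
$$E_{\rm h}Z_{t+1}^2\le q^2EF(J)^2,\qquad a_{{\rm h},t+1}\ge q(1-q)\,EF(J).$$
The factor $1-q$ is the probability that the root's own coin forbids a spike at $t$.

The function $F$ is nondecreasing, and $F(j+1)\le(1+u)F(j)$ with $u=\theta/(\mu-\gamma)$. Let $\tilde F$ and $\tilde G$ be $F$ and $(1+u)^j$, each normalized to mean one. Then $\tilde G-\tilde F$ has mean zero and changes sign at most once, from negative to positive. Since $\tilde G+\tilde F$ is nondecreasing, $E[(\tilde G-\tilde F)(\tilde G+\tilde F)]\ge0$. Hence $E\tilde F^2\le E\tilde G^2=e^{\gamma u^2}$, and
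$$x_{t+1}\le\frac1{(1-q)^2}\exp\Big(\frac{\theta^2x_t}{K(1-q)^2}\Big).$$
For $K\ge e\theta^2/(1-q)^4$, this preserves the bound $x_t\le\bar x$.

One planting step maps a density $W$ to $UW=\theta!\,K^{-\theta}\sum_{|A|=\theta}\prod_{j\in A}W(\mathcal T_j)$. Sorting pairs $A,A'$ by the size of their intersection, the Mecke formula gives
$$E[(UW)(UW')]=R(E[WW']),\qquad R(x)=\sum_{j=0}^\theta\binom\theta j^2j!\Big(\frac xK\Big)^j\le e^{\theta^2x/K}.$$
The function $R$ is increasing and convex, with $R(0)=1$ and $R(\bar x)\le e^{(1-q)^2}<\bar x$. It therefore has a single fixed point in $[0,\bar x]$, to which the iterates $R^k(0)$ and $R^k(\bar x)$ both converge. Uniformly in $t$,
$$E\big(U^kW^1_t-U^kW^2_t\big)^2\le2\big(R^k(\bar x)-R^k(0)\big)\to0\qquad(k\to\infty).$$
The density of $\pi^r_{{\rm h},t,k}$ is $U^kW^r_t$. By (S2), letting first $t\to\infty$ and then $k\to\infty$, we get $\|\nu^1_{{\rm h},t}-\nu^2_{{\rm h},t}\|_{\rm TV}\to0$. Finally $B_t\ge E_{\rm h}\min(W^1_t,W^2_t)\to1$. ∎

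### S6. Proof of Proposition 3

Here $\beta$ is independent of $\theta$. Suppose that at a time $t\le m$ the active fractions are $h_0$ among the hubs, $q$ in $G^r_t$ and $0$ elsewhere, up to errors $e^{-\beta\theta}$. The mean degrees are polynomial in $\theta$. Up to $o(1)$, the mean excitation is then:

- $1.2\,\theta$ for a hub;
- $0.4\,\theta+4\cdot0.2\,\theta=1.2\,\theta$ for a neuron of the next group;
- $0.6\,\theta$ for every other neuron.

By the Chernoff bound for Poisson variables, each input lies on the same side of $\theta$ as its mean, except with probability $e^{-\beta\theta}$. Since $q(1-h_0)=h_0$, the hypothesis passes to $t+1$, with no group active if $t=m$. Without hubs the next group receives only $0.8\,\theta$, and an exponentially small fraction of it spikes.

Up to time $m+1$, a hub thus behaves like a unit that is always suprathreshold, except with probability $e^{-\beta\theta}$. Hence $E_{\rm h}|Z^r_t-h_0|\le e^{-\beta\theta}$. As $h_0$ is at least of order $1/\theta$, it follows that $1-B_t$ is exponentially small.

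At time $m+1$ every mean input is at most $0.8\,\theta+o(1)$, so $\alpha_{m+2}\le e^{-\beta\theta}$. Every spike needs at least two inputs, which gives $\alpha_{t+1}\le(\Lambda\alpha_t)^2$. Activity therefore dies out.

For fixed $q$ we have $K=O(\theta)$ and $\theta_*\ge\theta/4$, so Theorem 1 applies. For $K=\rho\theta^2$ in the reduced network we have $q\to0$ and $a_{{\rm h},m+1}/q\to1$. Theorem 2(i) then applies if $\rho<e$, and Theorem 2(ii) if $\rho>e$. ∎

## References

[1] P. Bonifazi et al., Science **326**, 1419 (2009).

[2] A. Ylinen et al., J. Neurosci. **15**, 30 (1995).

[3] S. Jahnke, R.-M. Memmesheimer, M. Timme, Phys. Rev. E **89**, 030701(R) (2014); arXiv:1403.6422.

[4] M. Abeles, *Corticonics*, Cambridge University Press (1991); M. Diesmann, M.-O. Gewaltig, A. Aertsen, Nature **402**, 529 (1999).

[5] C. Bauermeister, H. Keren, J. Braun, arXiv:1802.10131.

[6] H. Ju et al., arXiv:1812.09361.

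[7] D. A. Brewster, P. Cluzel, arXiv:2609.00725.

[8] L. Massoulié, L. Stephan, D. Towsley, Proc. COLT (2019); arXiv:1811.01800.

[9] H. Kesten, B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966); W. Evans, C. Kenyon, Y. Peres, L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

[10] Y. Deshpande, A. Montanari, Found. Comput. Math. **15**, 1069 (2015).

[11] R. Lyons, R. Pemantle, Y. Peres, Ann. Probab. **23**, 1125 (1995).

[12] H. Lacoin, G. Moreno, Stochastic Process. Appl. **120**, 467 (2010).

[13] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017), Theorem 4.4.
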